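# How Wrong Can a Working Model for the Nonignorable Missingness Mechanism Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider parametric regression with a nonignorably missing outcome and a shadow variable. The estimating equation of Zhao and Ma is unbiased under any working model for the missingness mechanism, and we ask how wrong that model may be. We give a necessary and sufficient condition for the expected Jacobian to be nonsingular in every regression problem with positive efficient information. The condition holds whenever the odds of response are overstated by a factor of at most nine, and nine is sharp. We also determine the exact worst-case efficiency. If the response probability lies in $[a,b]\subset(0,1)$, the constant working model $2ab/(a+b)$ guarantees efficiency $4(1-a)(1-b)/(2-a-b)^2$. Under boundedness and identifiability conditions this holds for any number of strata, each with its own mechanism, and no estimator has a better guarantee over all such problems. When the conditional law of the shadow variable is known and the mechanism may depend on continuous covariates, $\sqrt{ab}$ is minimax in the same sense.

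**Keywords:** Kantorovich inequality; minimax efficiency; nonignorable missing data; shadow variable; working model.

## 1 Introduction

In surveys and health studies, the chance that an outcome is recorded often depends on the outcome itself. A regression can then still be identified with the help of a shadow variable, a covariate that predicts the outcome but does not enter the missingness mechanism (Wang et al., 2014; Miao and Tchetgen Tchetgen, 2016).

The literature treats the mechanism in several ways. Morikawa and Kim (2021) obtain efficient estimators under a parametric mechanism. Tian, Zeng and Zhao approximate it by a sieve and attain the semiparametric bound. The pseudolikelihood of Tang et al. (2003), developed by Zhao and Shao (2015) and Zhao and Ma (2018), removes it by conditioning. Zhao and Ma (2022) insert a working model into the efficient score, a device used for measurement error by Tsiatis and Ma (2004) and for other mechanisms by Shetty et al. (2025). Their equation is unbiased for every working model and efficient for the correct one.

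Unbiasedness does not ensure that an equation carries information. The limit theorems of Zhao and Ma are stated for an arbitrary working model, but they involve the inverse of an expected Jacobian, and the loss from misspecification is assessed by simulation. To our knowledge, it has not been determined when the inverse exists, how large the loss can be, or which working model gives the best guarantee. These questions differ from those raised by a weak shadow variable (Bücker, 2026), since we measure loss relative to the information that the data do contain.

In this paper we answer all three. The Jacobian is nonsingular in every regression problem with positive efficient information exactly when certain explicit intervals overlap. If they do not, there is a logistic regression in which no root of the equation is root-$N$ consistent. The worst-case efficiency over all regression problems equals the value of an optimization over two real numbers, which we solve in three cases. Finally, if only bounds on the response probability are known, their harmonic or geometric mean, depending on the design, is minimax among all estimators. The worst case here is over regular problems in which the mechanism may vary freely with the non-shadow covariates.

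Some of our tools are classical. Kantorovich bounds for wrongly weighted least squares go back to Tukey (1948) and Bloomfield and Watson (1975), and maximin efficiency to Gastwirth (1966). Our separation argument is a version of Gustafson's min-max theorem (Gustafson and Rao, 1997). The lower bounds use the random partitions of Robins and Ritov (1997), and the matching upper bound follows the least favorable argument of Huber (1964). The new step is a reduction of the Zhao–Ma integral equation to a quadratic form in two variables that loses nothing in the worst case.

Section 2 introduces the notation and the estimators. Section 3 gives the criterion for validity, and Section 4 the worst-case efficiency. Section 5 compares with arbitrary estimators. Section 6 provides numerical illustrations, and Section 7 a discussion. All proofs are in the Appendix.

## 2 Notations and Assumptions

Let $Y$ have density $f(y,x;\beta)$ given $X=(U,Z)$, where $\beta\in\mathbb R^d$. The score $s(Y,X)$ is square integrable with $E(s\mid X)=0$. We observe $(X,R,RY)$ for $N$ independent subjects, and
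$$
\mathrm{pr}(R=1\mid Y,X)=\pi(Y,U).
$$
The shadow variable is $Z$, and $U$ may be absent. The working model is $\pi^*(y,u)$. Throughout, $\pi>0$, $\pi^*\ge0$, and both are bounded away from one. Define
$$
Pg=E(g\mid X),\qquad Qg=g-E(g\mid Y,U),\qquad p=P\pi,\qquad p^*=P\pi^* .
$$
A *regression problem* is a covariate law, a model and a parameter value for which $E\{Qs(Qs)^{\rm T}\}$ is positive definite. The outcome may be discrete or continuous, with any support in the domain of $\pi$. The efficient information $\mathcal I$ is given by
$$
v^{\rm T}\mathcal Iv=\inf_g E\left[\pi g^2+\frac{\{P(\pi g)\}^2}{1-p}\right],\tag{2.1}
$$
where $v^{\rm T}s-g$ ranges over the square integrable functions of $(Y,U)$. Our definition excludes only the problems with singular $\mathcal I$.

The working score of Zhao and Ma is
$$
S^*=Rg-(1-R)\frac{P(\pi^*g)}{1-p^*},\qquad g=s-\mathbf b(Y,U),
$$
where $\mathbf b$ solves the integral equation $E\{g+P(\pi^*g)/(1-p^*)\mid Y,U\}=0$. The following form is more convenient.

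**Lemma 1.** *The equation*
$$
c=Qs+QP(\pi^*c)\tag{2.2}
$$
*has a unique square integrable solution. It satisfies $S^*=Rc-P(\pi^*c)$ and $s-\mathbf b=c-P(\pi^*c)$. Let*
$$
A=E(\pi cs^{\rm T}),\qquad B=E\{\mathrm{var}(Rc\mid X)\},\qquad B_{\rm ora}=E(S^*S^{*\rm T}).
$$
*Then $B_{\rm ora}\succeq B\succ0$. If $\pi^*=\pi$, then $A=B=B_{\rm ora}=\mathcal I$.*

We study two implementations of the equation $\sum_iS_i^*=0$.

**Design E.** The covariates are fixed or conditioned on, and all expectations use their empirical law. Subjects with the same $u$ form a stratum. The number and sizes of the strata may depend on $N$. This gives Zhao and Ma's recommended estimator $\hat\beta$ for absent or discrete $U$, and we put $V=A^{-1}BA^{-\rm T}$.

**Design K.** The subjects are identically distributed, $U$ is arbitrary, and the law of $Z$ given $U$ is known, as when $Z$ is randomized. This gives their oracle estimator $\hat\beta_{\rm ora}$, and we put $V=A^{-1}B_{\rm ora}A^{-\rm T}$.

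Let $\lambda_\beta(y,x)=f(y,x;\beta)/E\{f(y,X;\beta)\mid U=u\}$. The log pseudolikelihood is $\sum_iR_i\log\lambda_\beta(Y_i,X_i)$. Its score is $RQs$, so it corresponds to $\pi^*\equiv0$. We define both estimators as the root nearest to its maximizer, or as the maximizer itself if there is no root.

Our statements about the matrices need no further assumptions. Statements about sampling behavior use the following conditions, for some $\delta>0$ and all large $N$.

- **(A1)** The parameter set $\Theta$ is compact and convex. The function $\log f$ and its first three derivatives in $\beta$ are uniformly bounded.
- **(A2)** $E_\beta\log(\lambda_\beta/\lambda_{\beta'})\ge\delta|\beta-\beta'|^2$ for all $\beta,\beta'\in\Theta$.
- **(A3)** $\delta\le\pi\le1-\delta$ and $0\le\pi^*\le1-\delta$.

Condition (A2) expresses identifiability. No smoothness of $\pi$ is assumed.

**Lemma 2.** *Assume (A1)–(A3) in either design, and write $T$ for the corresponding estimator. Let the true value $\beta_N$ converge to an interior point of $\Theta$, and let $\pi$ depend arbitrarily on $N$.*

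*(i) If $A^{-1}$ stays bounded, then $\sqrt N\,V^{-1/2}(T-\beta_N)$ is asymptotically standard normal.*

*(ii) If the smallest singular value of $A$ tends to zero, then for every $M$ the probability of a root within $M/\sqrt N$ of $\beta_N$ tends to zero.*

**Remark 1.** The matrices $\mathbf A$ and $\mathbf B$ in Theorem 1 of Zhao and Ma (arXiv version) are our $-A$ and $B$. In their notation, $\mathbf v_i-\mathcal A_i(\mathbf b^*)=fc$, and $\int(1-\pi^*)\mathcal A(g)=\int gu_1$ for any $g(y)$. Hence their correction term is $\mathbf h=P\{(\pi-\pi^*)c\}=E(S^*\mid X)$.

## 3 Validity under a Misspecified Working Model

Both estimators have the expected Jacobian $-A$. Its invertibility is governed by the intervals
$$
J(y,u)=\left[\frac{1-\sqrt{1-\pi^*(y,u)}}{\sqrt{\pi(y,u)}},\ \frac{1+\sqrt{1-\pi^*(y,u)}}{\sqrt{\pi(y,u)}}\right].
$$

**Theorem 1.** *Fix $\pi$ and $\pi^*$. The matrix $A$ is nonsingular in every regression problem if and only if*
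$$
J(y,u)\cap J(y',u)\ne\emptyset\quad\text{for all }y,y',u.\tag{3.1}
$$
*If (3.1) fails, then $A=0$ in a one-parameter logistic regression with an offset, with two-valued $Y$ and $Z$, that satisfies (A1)–(A3).*

In that logistic regression, Lemma 2 shows that no choice of root is root-$N$ consistent, although the pseudolikelihood estimator is.

**Corollary 1.** *Suppose the outcome space has at least two points.*

*(i) Condition (3.1) holds if $\pi^*/(1-\pi^*)\le9\pi/(1-\pi)$ everywhere. The constant 9 cannot be increased.*

*(ii) A constant working model $\kappa>0$ satisfies (3.1) if and only if, for every $u$,*
$$
\frac{\sup_y\pi(y,u)}{\inf_y\pi(y,u)}\le\left(\frac{1+\sqrt{1-\kappa}}{1-\sqrt{1-\kappa}}\right)^2 .
$$

*(iii) The only working model that satisfies (3.1) for every $\pi$ is $\pi^*\equiv0$.*

The two directions of error are therefore different. Understating the response probability, by any amount, never makes $A$ singular. Overstating it can.

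**Remark 2.** Singularity also occurs in the normal linear model. Let $Y=\beta_0+\beta_1Z_1+\beta_2Z_2+\varepsilon$, where $\varepsilon$ is standard normal and $Z_1,Z_2$ are independent symmetric signs. Take $\beta_0=\beta_2=0\ne\beta_1$. No nonzero combination of the scores is a function of $Y$ alone, so $\mathcal I\succ0$.

Substitution in (2.2) shows that the last component of $c$ is $Z_2(\varepsilon-\mu^*)$, with $\mu^*=P\{(1-\pi^*)\varepsilon\}/(1-p^*)$. The last row of $A$ is thus $[0,0,E\{\pi\varepsilon(\varepsilon-\mu^*)\}]$. For $\pi=\Phi(2y)$ and $\pi^*=\Phi(\theta-2y)$, its last entry tends as $\beta_1\to0$ to
$$
\frac12-\frac45\,\Phi'(0)\,\frac{\Phi'(\theta/\sqrt5)}{\Phi(-\theta/\sqrt5)} .
$$
This equals $0.040$ at $\theta=2$ and $-0.076$ at $\theta=3$. The signs persist when $\beta_1$ is small and both curves are clipped to $[\delta,1-\delta]$ with $\delta$ small. So $A$ is singular for some $\theta\in(2,3)$.

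## 4 Efficiency under a Misspecified Working Model

We say that $\hat\beta$ has *efficiency at least $e$* if $A^{\rm T}B^{-1}A\succeq e\,\mathcal I$. For $e>0$, every linear combination of $\hat\beta$ then has asymptotic variance at most $1/e$ times the semiparametric bound.

For a triple of numbers $(p,p^*,m)$, put
$$
r=\frac{1-p^*}{1-p},\qquad q^2=\frac{pm-p^{*2}}{1-p}.
$$
A pair $0<l<k$ *covers* the triple if
$$
1\in[l,k],\qquad r\in[l,k],\qquad (k-l)^2q^2\le4(k-1)(1-l)(k-r)(r-l).\tag{4.1}
$$

Let $D\subset(0,1)\times[0,1)$ be a nonempty set of permitted values of $(\pi,\pi^*)$ on which $\pi^*/\pi$ is bounded. The worst-case efficiency $e(D)$ is the largest efficiency guaranteed for all regression problems, on all outcome spaces, and all mechanisms with $(\pi,\pi^*)\in D$. Let $H(D)$ be the convex hull of $\{(\pi,\pi^*,\pi^{*2}/\pi):(\pi,\pi^*)\in D\}$.

**Theorem 2.** *(i) In a given regression problem, suppose $(l,k)$ covers $\{P\pi,P\pi^*,P(\pi^{*2}/\pi)\}$ almost surely. Then $\hat\beta$ has efficiency at least $4lk/(l+k)^2$.*

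*(ii) With the supremum of the empty set taken as zero,*
$$
e(D)=\sup\left\{\frac{4lk}{(l+k)^2}:\ (l,k)\text{ covers every point of }H(D)\right\}.
$$

The bound involves neither the integral equation nor the dimension of $\beta$. It has a closed form in three cases of practical interest.

**Corollary 2.** *Each of the following bounds holds in every regression problem and is best possible.*

*(i) If the working odds of response are everywhere within a factor $\Gamma\in(1,3]$ of the true odds, the efficiency is at least $4\Gamma^2/(1+\Gamma^2)^2$.*

*(ii) If $a\le\pi\le b$, where $0<a<b<1$, and $\pi^*\equiv2ab/(a+b)$, the efficiency is at least*
$$
e_H=\frac{4(1-a)(1-b)}{(2-a-b)^2}.
$$

*(iii) If $\mathrm{pr}(R=1\mid X)\le b<1$, the pseudolikelihood estimator with the empirical covariate law has efficiency at least $4(1-b)/(2-b)^2$.*

**Remark 3.** The hypothesis of (iii) concerns only observed variables. If the response rate is at most one half at every covariate value, the pseudolikelihood has efficiency at least $8/9$, whatever the shape of the mechanism.

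## 5 Other Estimators

One might hope to improve on Corollary 2(ii) with a nonconstant working model, or by estimating the mechanism. We now compare with arbitrary estimators.

Fix $0<a<b<1$ and let $\Pi$ be the set of measurable mechanisms with values in $[a,b]$. For an interior point $\beta_0$ of $\Theta$, a vector $v\neq0$ and an estimator sequence $T$, define the worst-case variance inflation
$$
\mathcal R(T)=\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{|\beta-\beta_0|\le M/\sqrt N,\ \pi\in\Pi}E_{\beta,\pi}\min\left[M,\frac{N\{v^{\rm T}(T-\beta)\}^2}{v^{\rm T}\mathcal I(\beta,\pi)^{-1}v}\right].
$$
An analyst who was always given the correct working model would achieve the value 1.

**Theorem 3.** *Consider Design E under (A1) and (A2).*

*(i) With $\pi^*\equiv2ab/(a+b)$, we have $\mathcal R(\hat\beta)\le1/e_H$.*

*(ii) For every $\eta>0$ there is a one-parameter logistic regression with strata of size two, satisfying (A1) and (A2), in which every estimator has $\mathcal R(T)\ge1/e_H-\eta$.*

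When $U$ is continuous, no two subjects need share a mechanism. The geometric mean then replaces the harmonic mean. Put
$$
e_G=\frac{(1-a)(1-b)}{(1-\sqrt{ab})^2}.
$$

**Theorem 4.** *Consider Design K under (A1) and (A2).*

*(i) With $\pi^*\equiv\sqrt{ab}$, we have $\mathcal R(\hat\beta_{\rm ora})\le1/e_G$.*

*(ii) In every problem in which $\beta$ is scalar and the law of $U$ has no atoms,*
$$
\inf_T\mathcal R(T)=\inf_{\pi^*\in\Pi}\mathcal R(\hat\beta_{\rm ora}).
$$

*(iii) The supremum of this common value over such problems is $1/e_G$.*

**Remark 4.** Part (ii) justifies not estimating the mechanism, one model at a time. In its setting, a working model chosen before the data are seen comes arbitrarily close to the best worst-case performance of any procedure.

## 6 Numerical Illustration

Table 1 lists the two minimax working models and their guarantees. The entries are evaluations of the formulas above.

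**Table 1.** Minimax working models and guaranteed efficiencies.

| $[a,b]$ | $2ab/(a+b)$ | $e_H$ | $\sqrt{ab}$ | $e_G$ |
|---|---|---|---|---|
| $[0.1,0.5]$ | 0.167 | 0.918 | 0.224 | 0.747 |
| $[0.4,0.7]$ | 0.509 | 0.889 | 0.529 | 0.812 |
| $[0.2,0.8]$ | 0.320 | 0.640 | 0.400 | 0.444 |
| $[0.5,0.9]$ | 0.643 | 0.556 | 0.671 | 0.461 |

We also apply Theorem 1 to two simulation designs of Zhao and Ma. The design that imitates the children's mental health study has binary $y$ and $u$, with $\mathrm{logit}\,\pi=1-2y+0.3u$ and $\mathrm{logit}\,\pi^*=1+2y+0.3u$. All four intervals contain 1.6. This working model is therefore valid for every regression with a binary outcome, even though it reverses the sign of $y$.

Their first design has $\mathrm{logit}\,\pi=1+y$ and $\mathrm{logit}\,\pi^*=1-y$. Here $J(0)$ ends at 1.78 and $J(-3)$ starts at 2.51. The good performance reported for this pair thus depends on the regression models that were simulated.

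## 7 Discussion

A working model affects the validity of the estimator as well as its efficiency, and it is safer to understate the response probability than to overstate it. When only a range is known, a suitable constant gives the best guarantee over all problems, although it describes data that are missing completely at random.

Our lower bounds rely on mechanisms that vary too much with $U$ to be learned. With a few large strata or a smooth mechanism, estimating it can help, as in the sieve approach. Our sampling results do not cover the kernel version of the estimator, in which $U$ is continuous and the law of $Z$ given $U$ is unknown. We have not found a closed form in Corollary 2(i) for $3<\Gamma\le9$, nor extended Theorem 4(ii) to vector parameters.

## Appendix

### A.1 Proof of Lemma 1

The map $c\mapsto QP(\pi^*c)$ has $L^2$ norm at most $\sup\pi^*<1$. Hence (2.2) has a unique solution, and $Qc=c$.

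The transformations $c=g+P(\pi^*g)/(1-p^*)$ and $g=c-P(\pi^*c)$ are inverse to each other, and they turn $S^*$ into $Rc-P(\pi^*c)$. The requirement $g=s-\mathbf b$ says $Qg=Qs$, and the integral equation says $Qc=c$. Together these are equivalent to (2.2).

Since $B=E\,\mathrm{var}(S^*\mid X)$, we have $B_{\rm ora}\succeq B$. Also,
$$
v^{\rm T}Bv\ge E\{\pi(1-\pi)(v^{\rm T}c)^2\},\qquad\|v^{\rm T}Qs\|_2\le2\|v^{\rm T}c\|_2,\tag{A.1}
$$
so $B\succ0$.

If $\pi^*=\pi$, then $E(S^*\mid X)=0$ and $A=E[\pi c\{c-P(\pi c)\}^{\rm T}]=B=B_{\rm ora}$. A score for the mechanism has the form $R\omega-(1-R)P(\pi\omega)/(1-p)$ with $\omega=\omega(Y,U)$. It has mean zero given $X$, so its inner product with $S^*$ is $E(\pi c\omega)=0$. Thus $v^{\rm T}(s-\mathbf b)$ attains the infimum in (2.1), and $\mathcal I=B_{\rm ora}$. ∎

### A.2 Proof of Lemma 2

We first bound the solution of $c=g+QP(\pi^*c)$ for bounded $g$. Conditionally on $U=u$, the functions $c$ and $\alpha=P(\pi^*c)$ have $L^2$ norm at most $\|g\|_\infty/\delta$. By (A1), $\lambda_\beta$ is bounded, so
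$$
\bar\alpha(y,u)=E\{\lambda_\beta(y,X)\alpha(X)\mid U=u\}=E(\alpha\mid Y=y,U=u)
$$
is bounded by $C\|g\|_\infty$. Applying $P(\pi^*\,\cdot)$ to $c=g+\alpha-\bar\alpha$ gives $(1-p^*)\alpha=P\{\pi^*(g-\bar\alpha)\}$. Hence $\|c\|_\infty\le C'\|g\|_\infty$, with $C'$ independent of the covariate law.

By (A1), $s$, $P$ and $Q$ have bounded Lipschitz derivatives in $\beta$, in the supremum norm and its operator norm. By the resolvent identity, so do $c$ and $S^*$, and $c$ is Lipschitz in $\pi^*$. In particular, all four matrices of Lemma 1 are bounded and Lipschitz in $(\beta,\pi)$. Letting $\beta'\to\beta$ in (A2) bounds the eigenvalues of $E\{Qs(Qs)^{\rm T}\}$ below by $2\delta$. By (A.1), $B$, $B_{\rm ora}$ and $\mathcal I$ are uniformly positive definite.

Let $\Psi=N^{-1}\sum_iS_i^*$. For every $\beta$ we have $E_\beta(\pi c)=E_\beta(\pi^*c)=0$. So $\Psi$ has mean zero at the true value, and differentiating these identities shows that its expected derivative is $-A$. In Design E, the variance of $\sqrt N\Psi$ is $B$ because the covariates are fixed. In Design K, it is $B_{\rm ora}$. The summands are independent and bounded, so the Lindeberg theorem applies. Moreover, uniformly in $t$,
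$$
\partial\Psi(\beta_N+t)/\partial t^{\rm T}=-A+O_p(N^{-1/2})+O(|t|).\tag{A.2}
$$

For (i), (A.2) shows that, with probability tending to one, $t\mapsto t+A^{-1}\Psi(\beta_N+t)$ is a contraction of a small fixed ball into itself. The unique root in that ball is $\beta_N+A^{-1}\Psi(\beta_N)+O_p(N^{-1})$.

It remains to show that this root is selected. The function $\lambda_\beta$ is the density of $X$ given $(Y,U)$ relative to its law given $U$. Conditional Kullback–Leibler divergences are nonnegative, so $E_\beta\{R\log(\lambda_\beta/\lambda_{\beta'})\}\ge\delta^2|\beta-\beta'|^2$. The summands of the log pseudolikelihood are bounded and Lipschitz on the compact set $\Theta$, and hence obey a uniform law of large numbers. Its maximizer is therefore consistent, which proves (i).

For (ii), take unit vectors $v$ with $v^{\rm T}A\to0$. By (A.2), $\sqrt Nv^{\rm T}\Psi(\beta_N+t)=\sqrt Nv^{\rm T}\Psi(\beta_N)+o_p(1)$ uniformly on $|t|\le M/\sqrt N$. The leading term is asymptotically normal with variance bounded away from zero. The probability of a zero in this ball therefore tends to zero. ∎

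### A.3 Reduction to a single covariate value

Let $\nu$ be a measure of mass at most one on the outcome space, and write $\nu(\cdot)$ for the integral. Put $p=\nu(\pi)$, $p^*=\nu(\pi^*)$ and $m=\nu(\pi^{*2}/\pi)$. For $\phi\in L^2(\nu)$, let $\psi=\phi-\nu(\pi^*\phi)$ and
$$
\begin{aligned}
\mathsf A&=\nu(\pi\phi\psi)=\nu(\pi\phi^2)-\nu(\pi\phi)\nu(\pi^*\phi),&\quad \mathsf B&=\nu(\pi\phi^2)-\nu(\pi\phi)^2,\\
\mathsf I&=\nu(\pi\psi^2)+\nu(\pi\psi)^2/(1-p),&\mathsf B_{\rm ora}&=\nu(\pi\psi^2)+(1-p)\nu(\pi^*\phi)^2 .
\end{aligned}
$$
In a regression problem, take $\nu$ to be the law of $Y$ given $X$ and $\phi=v^{\rm T}c$. Then $\psi=v^{\rm T}(s-\mathbf b)$ is a candidate in (2.1), and $E(\pi\phi\mathbf b)=0$. Hence
$$
v^{\rm T}Av=E\mathsf A,\quad v^{\rm T}Bv=E\mathsf B,\quad v^{\rm T}B_{\rm ora}v=E\mathsf B_{\rm ora},\quad v^{\rm T}\mathcal Iv\le E\mathsf I.\tag{A.3}
$$

**Lemma 3.** *Let $\nu$ be a probability measure with $m<\infty$, and let $0<l<k$. If $(l,k)$ covers $(p,p^*,m)$, then $(l+k)\mathsf A\ge\mathsf I+lk\mathsf B$ for all $\phi$. The converse holds if $\nu$ is not a point mass.*

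*Proof.* Write $\phi=\alpha+\phi_0$, where $\alpha$ is constant and $\nu(\pi\phi_0)=0$. Put $\zeta_1=\alpha\sqrt{p(1-p)}$ and $\zeta_2=\nu(\pi\phi_0^2)^{1/2}$. By the Cauchy–Schwarz inequality, for some $|\theta|\le1$,
$$
\nu(\pi^*\phi_0)=\nu\{\pi(\pi^*/\pi-p^*/p)\phi_0\}=-\theta\zeta_2\,(m-p^{*2}/p)^{1/2}.
$$
We have $\psi=\alpha'+\phi_0$ with $\alpha'=(1-p^*)\alpha-\nu(\pi^*\phi_0)$. Put $\zeta_3=\alpha'\sqrt{p/(1-p)}=r\zeta_1+\theta q\zeta_2$. Then
$$
\mathsf B=\zeta_1^2+\zeta_2^2,\qquad\mathsf A=\zeta_1\zeta_3+\zeta_2^2,\qquad\mathsf I=\zeta_3^2+\zeta_2^2.\tag{A.4}
$$
Thus $(l+k)\mathsf A-\mathsf I-lk\mathsf B$ equals
$$
(k-r)(r-l)\zeta_1^2+(l+k-2r)\theta q\,\zeta_1\zeta_2+\{(k-1)(1-l)-\theta^2q^2\}\zeta_2^2 .
$$
The determinant of this form is $(k-r)(r-l)(k-1)(1-l)-(k-l)^2\theta^2q^2/4$. Under (4.1) it is nonnegative. So are both diagonal entries, because $4(k-r)(r-l)\le(k-l)^2$.

Conversely, if $\nu$ is not a point mass, every $\zeta_1\in\mathbb R$ and $\zeta_2\ge0$ occur with $\theta=1$. Indeed, take $\phi_0$ to be a nonnegative multiple of $p^*/p-\pi^*/\pi$ if $q>0$, and arbitrary if $q=0$. The form with $\theta=1$ is then positive semidefinite, which gives (4.1). ∎

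The next lemma shows that (A.3) loses nothing in the worst case.

**Lemma 4.** *Let $\nu_1,\dots,\nu_n$ be probability measures with disjoint finite supports, each having at least two points. Let $w_j>0$ sum to one, and let $\phi$ be a nonzero function on the union of the supports. Choose a function $h$ with $\nu_j(h)=0<\nu_j(h^2)$ for all $j$, and put $\nu_j^\epsilon=(1-\epsilon^2h^2)\nu_j$ for $0<\epsilon<1/\|h\|_\infty$. There is a one-parameter regression problem in which*
$$
(A,B,\mathcal I)=\sum_jw_j\,(\mathsf A,\mathsf B,\mathsf I)(\nu_j^\epsilon,\phi).
$$

*Proof.* Let $U$ be constant and $Z=(L,W)$, where $\mathrm{pr}(L=j)=w_j$ and $W$ is an independent symmetric sign. Let $Y$ have mass function $f_0=\nu_L(y)\{1+\epsilon Wh(y)\}$ given $Z$. Then $L$ is a function of $Y$, and $\xi=QW=W-\epsilon h(Y)$. For any function $g(y)$,
$$
P(g\xi)=W\nu_L^\epsilon(g),\qquad E(g\xi^2)=\sum_jw_j\nu_j^\epsilon(g),\qquad Ph=\epsilon W\nu_L(h^2).
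$$
Put $\psi=\phi-\nu_L^\epsilon(\pi^*\phi)$, which is not identically zero because $\nu_j^\epsilon(\pi^*)<1$. Define
$$
s=\psi\xi-h\,\nu_L^\epsilon(\psi)/\{\epsilon\nu_L(h^2)\}.
$$
Then $Ps=0$ and $Qs=\psi\xi\ne0$. The model $f\propto f_0e^{\beta s}$ has score $s$ at $\beta=0$.

Equation (2.2) is solved by $c=\phi\xi$, which gives $A$ and $B$. With $\pi$ in place of $\pi^*$, it is solved by $[\psi+\nu_L^\epsilon(\pi\psi)/\{1-\nu_L^\epsilon(\pi)\}]\xi$. By Lemma 1, the corresponding value of $A$ is $\mathcal I$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

For $t>0$, we have $\sqrt t\in J(y,u)$ if and only if
$$
(t\pi+\pi^*)^2\le4t\pi.\tag{A.5}
$$

*Sufficiency.* Fix $u$, and let $\sqrt t\ge1$ be the infimum of the right endpoints of the intervals $J(y,u)$. By (3.1), it lies in all of them. With $w=t\pi+\pi^*$, any probability measure $\nu$ satisfies
$$
\nu(\pi\phi)\nu(\pi^*\phi)\le\frac{\nu(w\phi)^2}{4t}\le\frac{\nu(w^2\phi^2)}{4t}\le\nu(\pi\phi^2).
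$$
Thus $\mathsf A\ge0$, and equality forces $w\phi$ to be $\nu$-almost surely constant.

Suppose $v^{\rm T}Av=0$, and let $\phi=v^{\rm T}c$. For almost every $u$, argue conditionally on $U=u$. By (A.3), $g=w\phi$ is a function of $X$, so it is orthogonal to $s$. Also $E(g\mid Y,U)=0$, so it is orthogonal to $\mathbf b$. Therefore
$$
0=E[g\{\phi-P(\pi^*\phi)\}\mid U=u]=E\{(1-\pi^*)w\phi^2\mid U=u\}.
$$
Hence $\phi=0$, and (A.1) gives $v=0$.

*Necessity.* Suppose $J(y,u)$ and $J(y',u)$ are disjoint, and choose $\sqrt{t_0}$ strictly between them. At each of the two outcomes, the function
$$
F(t)=t\pi+\pi^{*2}/(t\pi)-2(2-\pi^*)
$$
is convex, and it is nonpositive exactly where (A.5) holds. At $t_0$ the two functions are therefore positive and have derivatives of strictly opposite signs. Choose $\nu$ with support $\{y,y'\}$ so that $\nu\{F'(t_0)\}=0$. Then $m=t_0^2p$, and $\nu\{F(t_0)\}>0$ becomes $t_0p+p^*>2$.

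For $\phi=t_0+\pi^*/\pi$, direct calculation gives
$$
\mathsf A=t_0(t_0p+p^*)(2-t_0p-p^*)<0 .
$$
This remains negative with $\nu^\epsilon$ in place of $\nu$ when $\epsilon$ is small. Every nonzero constant function gives $\mathsf A>0$. Hence $\phi$ is not constant, and the segment from $\phi$ to $1$ contains a nonzero function at which $\mathsf A(\nu^\epsilon,\cdot)=0$.

Lemma 4 with $n=1$ now gives a logistic regression with $A=0$. Conditions (A1) and (A3) hold because the supports are finite. Condition (A2) holds on a short interval by Taylor expansion, since $E(Qs)^2>0$. In Design E, $A\to0$ by continuity whenever the frequencies of $W=\pm1$ tend to $1/2$. ∎

*Proof of Corollary 1.* At $t=1$, (A.5) reads $\pi^*\le2\sqrt\pi-\pi$. The odds of $2\sqrt\pi-\pi$ divided by the odds of $\pi$ equal
$$
1+\frac{2}{\sqrt\pi(1-\sqrt\pi)}\ge9 .
$$
So under the hypothesis of (i), every interval contains 1. For sharpness, take $\pi(y)=1/4$ and $\pi^*(y)$ slightly above $3/4$, so that $J(y)$ starts above 1. Then take $\pi(y')=\pi^*(y')$ so close to 1 that $J(y')$ ends before $J(y)$ starts.

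Part (ii) restates (3.1). For (iii), $\pi^*\equiv0$ satisfies (i). If $\pi^*(y,u)>0$ at some point, letting $\pi(y,u)\to0$ with the other values fixed sends the left endpoint of $J(y,u)$ to infinity. ∎

### A.5 Proof of Theorem 2

(i) Lemma 3 and (A.3) give $(l+k)(A+A^{\rm T})/2\succeq\mathcal I+lkB$. Put $\mu=2lk/(l+k)$. Expanding $(A-\mu B)^{\rm T}B^{-1}(A-\mu B)\succeq0$ yields
$$
A^{\rm T}B^{-1}A\succeq\mu(A+A^{\rm T})-\mu^2B\succeq\frac{4lk}{(l+k)^2}\,\mathcal I.\tag{A.6}
$$

(ii) The triples in (i) lie in the closure of $H(D)$ and have $p<1$, so (4.1) extends to them by continuity. Hence $e(D)$ is at least the stated supremum.

For the reverse inequality, consider all probability measures $\nu$ with finite support of at least two points, all mechanisms with values in $D$, and all $\phi$ with $\mathsf B=1$. Let $\mathcal S\subset\mathbb R^2$ be the convex hull of the resulting points $(\mathsf A,\mathsf I)$. Apply Lemma 4 to disjoint copies of the supports and let $\epsilon\to0$. This shows that every $(x,y)\in\mathcal S$ satisfies $x^2\ge e(D)y$. A constant $\phi$ gives a point with $x>0$ and $y=x^2$, by (A.4). In particular, $e(D)\le1$.

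Take any $e$ with $0<e<e(D)$. The convex set $\mathcal S$ is disjoint from the open convex set $\{y>x^2/e\}$. A separating line cannot be vertical, and it can be translated until it is tangent to the parabola. Thus, for some $x_0$,
$$
y\le(2x_0x-x_0^2)/e\quad\text{on }\mathcal S .
$$
Since $\mathcal S$ has a point with both coordinates positive, $x_0>0$. As $e<1$, there are $0<l<k$ with $l+k=2x_0/e$ and $lk=x_0^2/e$. They satisfy $4lk/(l+k)^2=e$.

By homogeneity, $(l+k)\mathsf A\ge\mathsf I+lk\mathsf B$ for all the measures above and all $\phi$. Every point of $H(D)$ arises from such a measure, after splitting a point mass into two outcomes if necessary. By Lemma 3, $(l,k)$ covers $H(D)$. Letting $e\uparrow e(D)$ completes the proof. ∎

### A.6 Proof of Corollary 2

(i) Let $o\in[1/\Gamma,\Gamma]$ be the ratio of the working odds to the true odds. The quantity $\varrho=(1-\pi^*)/(1-\pi)$ lies between $1$ and $1/o$. We claim that
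$$
\frac{(\pi-\pi^*)^2}{\pi(1-\pi)}=(1-\varrho)(o\varrho-1)\le\frac{(\Gamma-\varrho)(\Gamma\varrho-1)}{\Gamma+1}.
$$
If $o\ge1$, this follows from $0\le1-\varrho\le(\Gamma-\varrho)/(\Gamma+1)$ and $0\le o\varrho-1\le\Gamma\varrho-1$. If $o<1$, it follows from $0\le\varrho-1\le(\Gamma\varrho-1)/(\Gamma+1)$ and $0\le1-o\varrho\le\Gamma-\varrho$.

Under the probability measure $(1-\pi)\nu/(1-p)$, the mean of $\varrho$ is $r$, so $r\in[1/\Gamma,\Gamma]$. The identity $pm-p^{*2}=p\,\nu\{(\pi-\pi^*)^2/\pi\}-(p-p^*)^2$ and Jensen's inequality give
$$
q^2\le\frac{\nu\{(\pi-\pi^*)^2/\pi\}}{1-p}\le\frac{(\Gamma-r)(\Gamma r-1)}{\Gamma+1}.
$$
For $(l,k)=(1/\Gamma,\Gamma)$, (4.1) requires $q^2\le4(\Gamma-r)(\Gamma r-1)/(\Gamma+1)^2$. This holds when $\Gamma\le3$.

(ii) Put $\kappa=2ab/(a+b)$, $l=(1-\kappa)/(1-a)$ and $k=(1-\kappa)/(1-b)$. Both $1$ and $r$ lie in $[l,k]$. The inequality $1/\pi\le(a+b-\pi)/(ab)$ and the identity $(b-\kappa)(\kappa-a)=\kappa^2(b-a)^2/(4ab)$ give, respectively,
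$$
q^2\le\frac{\kappa^2(p-a)(b-p)}{ab(1-p)},\qquad\frac{4(k-1)(1-l)(k-r)(r-l)}{(k-l)^2}=\frac{\kappa^2(p-a)(b-p)}{ab(1-p)^2}.
$$
Hence (4.1) holds.

(iii) Here $q=0$, and $(l,k)=\{1,1/(1-b)\}$ covers the triples of Theorem 2(i).

For sharpness, note that $4lk/(l+k)^2$ decreases in $k/l$, and that a covering interval must contain $1$ and every value of $r$. In (i), $r$ approaches $1/\Gamma$ and $\Gamma$ as $\pi\to1$ with $o=\Gamma$ and $o=1/\Gamma$. In (ii), the endpoints are attained at $\pi=a$ and $\pi=b$. In (iii), take $D=\{(b,0)\}$. Theorem 2(ii) then applies in each case. ∎

### A.7 Proofs of Theorems 3 and 4

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Consider $n$ independent draws from a model that is differentiable in quadratic mean at a scalar $\beta_0$, with information $j>0$. For any estimators $T_n$ and any bowl-shaped loss $\ell$, the theorem states that
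$$
\sup_{F\text{ finite}}\liminf_n\max_{t\in F}E_{\beta_0+t/\sqrt n}\,\ell\{\sqrt n(T_n-\beta_0)-t\}\ge\int\ell\,dN(0,1/j).
$$

Suppose we draw a random mechanism in $\Pi$, allowed to depend on $\beta$, with two properties at each $\beta=\beta_0+t/\sqrt N$. First, the averaged law of the data is within $o(1)$ in total variation of such a model, with information $j$ per subject. Second, $\mathcal I(\beta,\pi)\to\bar{\mathcal I}$ in probability. A supremum over $\pi$ is at least an average. Applying the theorem with $\ell(x)=\min(M,I'x^2)$ for $I'<\bar{\mathcal I}$, and letting $M\to\infty$ and $I'\uparrow\bar{\mathcal I}$, gives
$$
\mathcal R(T)\ge\bar{\mathcal I}/j\quad\text{for every }T.\tag{A.7}
$$

*Proof of Theorem 3.* (i) Corollary 2(ii) applies to the empirical covariate law. Since $B$ and $\mathcal I$ are uniformly positive definite, it bounds $A^{-1}$ and gives $V\preceq\mathcal I^{-1}/e_H$. Apply Lemma 2(i) along a sequence $(\beta_N,\pi_N)$ that attains the supremum in $\mathcal R$ to within $o(1)$.

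(ii) Let each stratum contain one subject with $z=1$ and one with $z=-1$. Take
$$
f(y,z;\beta)\propto\exp\{(\beta+\gamma z)y\},\qquad y=\pm1,\tag{A.8}
$$
with $\gamma>0$ known and $\beta_0=0$. Put $\epsilon=\tanh\gamma$. Then $Qs=-\epsilon(z-\epsilon y)$ and $PQs=-\epsilon(1-\epsilon^2)z$. Conditions (A1) and (A2) hold on a short interval. Solving (2.2) shows that a constant mechanism $\tau$ has information
$$
\mathcal I(\tau)=\frac{\epsilon^2\tau(1-\epsilon^2)}{1-\tau(1-\epsilon^2)}.\tag{A.9}
$$

Fix $a<a'<b'<b$. Independently for each pair, draw $\tau=a'$ with probability $b'/(a'+b')$, and $\tau=b'$ otherwise. Give the pair the mechanism
$$
\tau/\{f(y,1;\beta)+f(y,-1;\beta)\}.
$$
It equals $\tau$ at $\beta=0$ and lies in $[a,b]$ for small $\beta$. By the law of large numbers, $\bar{\mathcal I}=E\,\mathcal I(\tau)$.

The pairs are now independent draws from a smooth model on a finite set. Given $\tau$, a subject's score at zero is $RQs-(1-R)\tau PQs/(1-\tau)$. Writing $R_\pm$ for the two response indicators, the score of a pair is therefore
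$$
-\epsilon\,\frac{R_+-R_-}{1-\tau}+O(\epsilon^2).
$$
The score of the mixture is the posterior mean of this quantity. When $R_+\ne R_-$, the posterior of $\tau$ is its prior weighted by $\tau(1-\tau)$. Hence the information per subject is $j=\epsilon^2(E\tau)^2/E\{\tau(1-\tau)\}+O(\epsilon^3)$. As $\epsilon\to0$,
$$
\frac{\bar{\mathcal I}}{j}\to\frac{E\{\tau/(1-\tau)\}\,E\{\tau(1-\tau)\}}{(E\tau)^2}=\frac{(2-a'-b')^2}{4(1-a')(1-b')}.
$$
Choose $a',b'$ close to $a,b$ and $\epsilon$ small, and apply (A.7). ∎

*Proof of Theorem 4.* (i) We first show that, for any probability measure $\nu$,
$$
2\mathsf A-\mathsf B_{\rm ora}\ge(1-\chi)\mathsf I,\qquad\chi=\frac{\nu\{(\pi-\pi^*)^2/\pi\}}{(1-p^*)^2}.\tag{A.10}
$$
Put $\alpha=\nu(\pi^*\phi)$, $\alpha_1=\nu(\pi\psi)/(1-p)$ and $\phi_1=\psi+\alpha_1$. Direct expansion gives
$$
\mathsf I-2\mathsf A+\mathsf B_{\rm ora}=(1-p)(\alpha_1-\alpha)^2,\qquad(1-p^*)(\alpha_1-\alpha)=\nu\{(\pi-\pi^*)\phi_1\}.
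$$
By the Cauchy–Schwarz inequality, $(\alpha_1-\alpha)^2\le\chi\,\nu(\pi\phi_1^2)$. Also $\mathsf I=\nu(\pi\phi_1^2)-\nu(\pi\phi_1)^2\ge(1-p)\nu(\pi\phi_1^2)$. This proves (A.10).

For $\pi^*=\sqrt{ab}$ and $\pi\in[a,b]$, we have $(\pi-\pi^*)^2/\pi\le a+b-2\sqrt{ab}$, so $1-\chi\ge e_G$. By (A.3) and the first step of (A.6) with $\mu=1$,
$$
A^{\rm T}B_{\rm ora}^{-1}A\succeq A+A^{\rm T}-B_{\rm ora}\succeq e_G\,\mathcal I .
$$
Lemma 2 then applies as in Theorem 3(i).

(ii) Write $\mathcal I(\pi)=\mathcal I(\beta_0,\pi)$. For a finitely supported law $G$ on $\Pi$, let $\bar\pi_G$ be its mean, and define
$$
e_0=\inf_G\frac{\mathcal I(\bar\pi_G)}{\int\mathcal I\,dG}\in(0,1].
$$
We show that both infima in (ii) equal $1/e_0$.

*Lower bound.* By continuity of $\mathcal I$, it suffices to consider laws $G$ whose mechanisms take values in a compact subinterval of $(a,b)$. Let $\mathbf b$ solve the integral equation at $\beta_0$ with working model $\bar\pi_G$. It is bounded by Section A.2. Split the range of $U$ into $N^3$ cells of equal probability. On each cell use an independent draw from $G$, multiplied by $1-(\beta-\beta_0)\mathbf b$. For $\beta$ near $\beta_0$, this mechanism belongs to $\Pi$.

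Outside an event of probability at most $1/N$, the subjects occupy distinct cells. The law of one subject is affine in the mechanism. On distinct cells, the averaged law is therefore that of independent subjects with mechanism $\bar\pi_G\{1-(\beta-\beta_0)\mathbf b\}$. This model is differentiable in quadratic mean by (A1). Its score is the efficient score at $\bar\pi_G$, so $j=\mathcal I(\bar\pi_G)$.

Equation (2.2) is solved separately at each $u$. Hence, at $\beta_0$, the information of the random mechanism is a sum of $N^3$ independent terms of size $O(N^{-3})$, with total mean $\int\mathcal I\,dG$. By the Lipschitz property, $\bar{\mathcal I}=\int\mathcal I\,dG$. Now (A.7), optimized over $G$, gives $\mathcal R(T)\ge1/e_0$.

*Upper bound.* Fix $\eta\in(0,1)$. Choose $G$ with $\mathcal I(\bar\pi_G)\le e_0\int\mathcal I\,dG+\eta^2$, and take $\pi^*=\bar\pi_G$. The function $\Lambda(\pi)=2A-B_{\rm ora}$ is affine in the true mechanism, and $\Lambda(\pi^*)=\mathcal I(\pi^*)$.

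For $\pi\in\Pi$, put $\pi_\eta=(1-\eta)\pi^*+\eta\pi$. This is the mean of $(1-\eta)G+\eta\delta_\pi$, and it has $\chi\le\eta^2/\{a(1-b)^2\}$. By (A.10), (A.3) and the definition of $e_0$, for small $\eta$,
$$
\begin{aligned}
(1-\eta)\mathcal I(\pi^*)+\eta\Lambda(\pi)=\Lambda(\pi_\eta)&\ge\mathcal I(\pi_\eta)-C\eta^2\\
&\ge e_0\Big\{(1-\eta)\int\mathcal I\,dG+\eta\,\mathcal I(\pi)\Big\}-C\eta^2,
\end{aligned}
$$
where $C$ does not depend on $G$, $\pi$ or $\eta$. Hence
$$
A^2/B_{\rm ora}\ge\Lambda(\pi)\ge e_0\,\mathcal I(\pi)-(C+1)\eta\quad\text{for all }\pi\in\Pi .
$$
By the Lipschitz property in $\beta$ and Lemma 2, $\mathcal R(\hat\beta_{\rm ora})\le1/e_0+O(\eta)$.

(iii) Part (i) gives $e_0\ge e_G$. Conversely, take model (A.8) with $U$ uniform and $Z$ an independent symmetric sign. Let $G$ be supported on the constants $a$ and $b$, with mean $\kappa=\sqrt{ab}$. At both points, $\tau/(1-\tau)=(\tau-ab)/\{(1-a)(1-b)\}$. By (A.9), as $\epsilon\to0$,
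$$
\frac{\mathcal I(\kappa)}{\int\mathcal I\,dG}\to\frac{\kappa}{1-\kappa}\cdot\frac{(1-a)(1-b)}{\kappa-\kappa^2}=e_G .\qquad∎
$$

## References

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* 62, 121–128.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Gastwirth, J. L. (1966). On robust procedures. *J. Amer. Statist. Assoc.* 61, 929–948.

Gustafson, K. E. and Rao, D. K. M. (1997). *Numerical Range*. Springer.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* 103, 475–482.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Ann. Statist.* 49, 2991–3014.

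Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Shetty, S., Ma, Y. and Zhao, J. (2025). Robust estimation under a semiparametric propensity model for nonignorable missing data. *Electron. J. Stat.* 19, 956–981.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90, 747–764.

Tian, Q., Zeng, D. and Zhao, J. Identification and efficient estimation in regression analysis with response missing not at random. *Statist. Sinica*, doi:10.5705/ss.202024.0204.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika* 91, 835–848.

Tukey, J. W. (1948). Approximate weights. *Ann. Math. Statist.* 19, 91–92.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

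Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* 24, 1097–1116.

Zhao, J. and Ma, Y. (2018). Optimal pseudolikelihood estimation in the analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 105, 479–486.

Zhao, J. and Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. *J. Amer. Statist. Assoc.* 117, 1916–1930. Our comments refer to the version arXiv:1907.03682 (2019).

Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *J. Amer. Statist. Assoc.* 110, 1577–1590.
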